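# A symmetric formulation of the interior-method step equations whose condition number is bounded whenever a diagonal scaling can bound it

Claude

*Autonomous unpublished manuscript*

**Abstract:** We derive eigenvalue bounds for a symmetric formulation, named $K_{2M}$, of the step equations in interior methods for linearly constrained convex optimization. It has the size and sparsity of the usual saddle-point matrix and is obtained from a greedy bipartite matching, without any factorization. For any fixed constraint matrix, its condition number is bounded along every sequence of iterates along which some diagonal scaling of the block $2\times2$ or $3\times3$ system has bounded condition number. This covers the $K_{2.5}$ formulation of Ghannad, Orban, and Saunders, which needs strict complementarity. Suppose further that the Hessian is diagonal or uniformly well conditioned, and that rank equals structural rank for every set of columns of the constraint matrix, as it does for almost all matrices with a given sparsity pattern. Then one explicit bound holds at all interior points and for all regularization parameters, including zero, provided the step equations are nonsingular. Strict complementarity, centrality, and uniqueness of the primal or dual solution are not required. For constraint matrices of full row rank, no diagonal scaling admits such a uniform bound when the rank condition fails.

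**Keywords:** Convex optimization, primal-dual interior methods, eigenvalue bounds, condition number, degeneracy, diagonal scaling, structural rank

## 1 Introduction

We study the linear systems that primal-dual interior methods generate for

$$
\underset{x,\,r}{\text{minimize}}\ \ \phi(x)+\tfrac12\delta_1^2\|x\|^2+\tfrac12\|r\|^2\quad\text{subject to}\quad Ax+\delta_2r=b,\quad x\ge0. \tag{1}
$$

Here $\phi$ is convex and $\mathcal C^2$, $A\in\mathbb R^{m\times n}$ is nonzero, and $\delta_1,\delta_2\ge0$ are regularization parameters. Whenever $\delta_2=0$, we assume that $A$ has full row rank, as the step equations are otherwise singular.

The step can be computed from a block $3\times3$ matrix $K_3$, from its symmetrization $K_{3.5}$, or from a block $2\times2$ matrix $K_2$. Greif, Moulding, and Orban (2014) and Morini, Simoncini, and Tani (2016) analyze their spectra. Ghannad, Orban, and Saunders (2020) bound the eigenvalues of a diagonal scaling $K_{2.5}$ of $K_2$, and conclude that its condition number is bounded under strict complementarity and regularization. Their bounds depend on the solution and deteriorate as the regularization vanishes. The formulation of Arrizabalaga and Manchester (2026) prevents eigenvalues from diverging, but a bound on the condition number must also keep them away from zero.

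Bounds that hold at all interior points are known for basis preconditioners. Monteiro, O'Neal, and Tsuchiya (2004) treat linear optimization, and Lu, Monteiro, and O'Neal (2006) treat quadratic optimization. Their results cover every $A$ of full row rank, but require selecting and solving with a basis of $A$ that changes with the iterate. We use their maximum-weight basis in our analysis, though not to form $K_{2M}$.

Scalings derived from weighted matchings are due to Olschowka and Neumaier (1996), Duff and Koster (2001) and, for symmetric matrices, Duff and Pralet (2005). Schenk, Wächter, and Hagemann (2007) use matching-based preprocessing in an interior method. Hook (2015) explains the effect of such scalings asymptotically for matrices with generic coefficients. Our scaling belongs to this family, and what we add is a nonasymptotic analysis that is uniform in the iterates.

We obtain the following results for the resulting formulation $K_{2M}$.

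(i) Theorem 1 bounds its eigenvalues for every $A$ and at every interior point. For separable $\phi$, it gives
$$\operatorname{cond}(K_{2M})\le 6\,\Gamma/\beta_*^2,$$
where $\beta_*>0$ depends only on $A$ and a fixed estimate of $\|A\|$, and $\Gamma\ge1$ measures numerical cancellation among the columns of $A$. For almost every $A$ with a given sparsity pattern, $\Gamma=1$ at all iterates and for all $\delta_1,\delta_2$.

(ii) Theorem 2 shows, for every $A$ and every convex $\phi$, that $\operatorname{cond}(K_{2M})$ is bounded whenever some diagonal scaling of $K_2$ or $K_3$ has bounded condition number. It also shows that no such scaling exists if $\Gamma$ is unbounded.

(iii) Theorem 3 treats quadratic problems whose Hessian dominates a multiple of its diagonal, with $A$ of full row rank. Near the central path, it reduces boundedness to a rank condition on two sets of columns. The condition is sufficient for any regularization and necessary without regularization.

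Section 2 recalls the existing formulations, and Section 3 collects three matrix inequalities. Section 4 defines and analyzes $K_{2M}$. Section 5 works out a degenerate example, and Section 6 discusses limitations.

### Notation

For vectors $x,z,p,q$, the matrices $X,Z,P,Q$ are the corresponding diagonal matrices, and $e$ is the vector of ones. $\operatorname{Diag}(H)$ is the diagonal part of $H$, and $\preceq$ is the semidefinite order. Norms and condition numbers are Euclidean. The inertia lists the numbers of positive, negative, and zero eigenvalues. $A_{\mathcal J}$ consists of the columns of $A$ indexed by $\mathcal J$.

A *matching* is a set of pairs $(i,j)$ with $a_{ij}\ne0$ in which no row or column is repeated. A set of columns is *matchable* if some matching covers it. The *structural rank* $\operatorname{sprank}(A_{\mathcal J})$ is the largest size of a matchable subset of $\mathcal J$. Linearly independent columns are matchable, because a nonzero minor has a nonzero term. Hence $\operatorname{rank}\le\operatorname{sprank}$.

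## 2 Interior methods

Given $(x,y,z)$ with $(x,z)>0$ and a barrier parameter $\mu>0$, put $H:=\nabla^2\phi(x)$ and
$$r_d:=\nabla\phi(x)+\delta_1^2x-A^Ty-z,\qquad r_p:=b-Ax-\delta_2^2y,\qquad r_c:=\mu e-Xz.$$
The Newton step solves

$$
\begin{bmatrix}-(H+\delta_1^2I)&A^T&I\\A&\delta_2^2I&\\Z&&X\end{bmatrix}
\begin{bmatrix}\Delta x\\\Delta y\\\Delta z\end{bmatrix}=
\begin{bmatrix}r_d\\r_p\\r_c\end{bmatrix}. \tag{K3}
$$

Eliminating $\Delta z=X^{-1}(r_c-Z\Delta x)$ gives

$$
\begin{bmatrix}-G&A^T\\A&\delta_2^2I\end{bmatrix}
\begin{bmatrix}\Delta x\\\Delta y\end{bmatrix}=
\begin{bmatrix}r_d-X^{-1}r_c\\r_p\end{bmatrix},\qquad G:=H+\delta_1^2I+X^{-1}Z\succ0. \tag{K2}
$$

The matrices of these systems are $K_3$ and $K_2$. The other two formulations are diagonal scalings of them:
$$K_{3.5}=\operatorname{diag}(I,I,Z^{-1/2})\,K_3\,\operatorname{diag}(I,I,Z^{1/2}),$$
$$
K_{2.5}=\begin{bmatrix}-X^{1/2}(H+\delta_1^2I)X^{1/2}-Z&X^{1/2}A^T\\AX^{1/2}&\delta_2^2I\end{bmatrix}.
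$$

Theorem 1 of Ghannad et al. (2020) encloses the spectrum of $K_{2.5}$ in two intervals. The negative interval ends at
$$-\max\Big((\lambda_{\min}(H)+\delta_1^2)\min_jx_j,\ \min_j(\delta_1^2x_j+z_j)\Big),$$
and the positive interval starts at a value that tends to $\delta_2^2$ as $\min_jx_j\to0$.

A sharper analysis of $K_{2.5}$ cannot remove these limitations. Suppose the iterates converge to a solution at which the limit of $K_{2.5}$ is nonzero, and let $\mathcal I$ index the positive components of $x$ there.

- If strict complementarity fails, so that $x_j=z_j=0$ for some $j$, then column $j$ of the limit is zero and $\operatorname{cond}(K_{2.5})\to\infty$.
- If $\phi$ is linear and $\delta_1=\delta_2=0$, the limit has the direct summand $\begin{bmatrix}0&X_{\mathcal I}^{1/2}A_{\mathcal I}^T\\A_{\mathcal I}X_{\mathcal I}^{1/2}&0\end{bmatrix}$. Thus $\operatorname{cond}(K_{2.5})\to\infty$ unless $A_{\mathcal I}$ is square and nonsingular.

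We therefore change the scaling.

## 3 Preliminary results

The first lemma describes scalings that cannot worsen the extreme singular values.

**Lemma 1** *Let $p\in\mathbb R^m$ and $q\in\mathbb R^n$ be positive, and let $N\in\mathbb R^{m\times n}$ be such that $N_{ij}\neq0$ implies $p_i\le q_j$. Then $\|P^{1/2}NQ^{-1/2}\|\le\|N\|$. If also $m=n$ and $q$ is a permutation of $p$, then $\sigma_{\min}(P^{1/2}NQ^{-1/2})\ge\sigma_{\min}(N)$.*

**Proof.** Apply the identity $\exp(-|s|)=\int_{\mathbb R}\exp(\mathrm is\xi)\,\frac{d\xi}{\pi(1+\xi^2)}$ with $s=\frac12\log(p_i/q_j)\le0$ to each nonzero entry. This gives
$$P^{1/2}NQ^{-1/2}=\int_{\mathbb R}P^{\mathrm i\xi/2}NQ^{-\mathrm i\xi/2}\,\frac{d\xi}{\pi(1+\xi^2)}.$$
The diagonal factors in the integrand are unitary and the measure has mass one, which proves the first claim.

For the second, we may assume $N$ nonsingular. For each $\tau$, $N$ maps the vectors supported on $\{j\mid q_j\le\tau\}$ into those supported on $\{i\mid p_i\le\tau\}$. The two spaces have equal dimension, so the map is onto. Taking $\tau=p_i$ shows that $(N^{-1})_{ji}\ne0$ implies $q_j\le p_i$. The first claim then yields $\|Q^{1/2}N^{-1}P^{-1/2}\|\le\|N^{-1}\|$. □

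**Lemma 2** *Let $\|B\|\le1$ and $0<\beta\le1$, and suppose $\|B_{\mathcal J}v\|\ge\beta\|v\|$ for all $v$. Let $\Pi$ be diagonal, with zeros on $\mathcal J$ and ones elsewhere. Then $\Pi+B^TB\succeq\frac12\beta^2I$.*

**Proof.** The case $\mathcal J=\emptyset$ is clear. Otherwise let $S:=(I-B^TB)^{1/2}$ and $W:=\begin{bmatrix}S&I_{\mathcal J}\end{bmatrix}$. The diagonal blocks of $W^TW$ have norm at most one, and its off-diagonal block $SI_{\mathcal J}$ has norm at most $\sqrt{1-\beta^2}\le1-\frac12\beta^2$. Hence $\|W\|^2\le2-\frac12\beta^2$. The result follows from $\Pi+B^TB=2I-WW^T$. □

The next result is an energy estimate in the manner of Rusten and Winther (1992).

**Proposition 1** *Let $K=\begin{bmatrix}-E&B^T\\B&F\end{bmatrix}$ be symmetric, with $\|B\|\le1$, $0\preceq F\preceq I$ and $0\prec\ell E_0\preceq E\preceq LI$, where $0<\ell\le1\le L$. Suppose that, for some $\omega\in(0,1]$,*
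$$E_0+B^TB\succeq\omega I,\qquad F+BB^T\succeq\omega I. \tag{2}$$
*Then the spectrum of $K$ lies in $[\rho^-_{\min},\rho^-_{\max}]\cup[\rho^+_{\min},\rho^+_{\max}]$, where*
$$
\begin{aligned}
\rho^-_{\min}&=-\tfrac12\big[L+\sqrt{L^2+4}\big],&
\rho^-_{\max}&=-\min\Big(\ell\omega,\ \tfrac12\big[\sqrt{1+4\omega}-1\big]\Big),\\
\rho^+_{\min}&=\tfrac12\big[\sqrt{L^2+4\omega}-L\big],&
\rho^+_{\max}&=\tfrac12\big[1+\sqrt5\big].
\end{aligned} \tag{3}
$$
*In particular, $\|K\|\le L+1$ and $\operatorname{cond}(K)\le(L+1)\max(L+1,1/\ell)/\omega$. If $\ell=L=1$, then $\operatorname{cond}(K)\le3/\omega$.*

**Proof.** Let $(u,v)$ be an eigenvector for an eigenvalue $\lambda\ge0$. Then $u=(E+\lambda I)^{-1}B^Tv$, so we may take $\|v\|=1$, and
$$\lambda=v^TFv+v^TB(E+\lambda I)^{-1}B^Tv.$$
Because $L+\lambda\ge1$, the right-hand side is at least $\omega/(L+\lambda)$. Thus $\lambda>0$, and the right-hand side is at most $1+1/\lambda$.

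For an eigenvalue $-\lambda<0$, we have $v=-(F+\lambda I)^{-1}Bu$. With $\|u\|=1$,
$$\lambda=u^TEu+u^TB^T(F+\lambda I)^{-1}Bu,$$
so that $\omega\min(\ell,1/(1+\lambda))\le\lambda\le L+1/\lambda$. Solving these four inequalities gives (3).

Both inner endpoints have magnitude at least $\omega\min(\ell,1/(L+1))$. If $\ell=L=1$, both have magnitude $\rho^+_{\min}=\omega/(1+\rho^+_{\min})\ge\omega/\rho^+_{\max}$, and $(\rho^+_{\max})^2<3$. □

## 4 A new system formulation

Fix a number $\sigma\ge\|A\|$ once and for all. At the current iterate, define the *weights* $g_j:=G_{jj}>0$ and
$$\mathcal J(\tau):=\{j\mid g_j\le\tau\},\qquad\bar\tau:=\sigma^2/\delta_2^2,$$
with $\bar\tau=\infty$ if $\delta_2=0$. We construct positive vectors $p$ and $q$ in three steps.

1. Visit the columns with $g_j<\bar\tau$ by nondecreasing weight, breaking ties by index. Keep a column if the kept set remains matchable. Let $\mathcal C$ be the final set, and $\mathcal M$ a matching whose columns are $\mathcal C$.
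2. Set $c_i:=g_j$ if $(i,j)\in\mathcal M$, and $c_i:=\bar\tau$ if row $i$ is unmatched. Draw an arc $i\to k$ whenever $(i,j)\in\mathcal M$ and $a_{kj}\ne0$. Let $p_i$ be the largest $c_k$ over the rows $k$ reachable from $i$, including $i$ itself.
3. Set $q_j:=p_i$ if $(i,j)\in\mathcal M$, and $q_j:=g_j$ if column $j$ is unmatched.

The matchable sets form a matroid (Edmonds and Fulkerson, 1965), so all maximal matchable subsets of a given set have the same size. Therefore
$$|\mathcal C\cap\mathcal J(\tau)|=\operatorname{sprank}(A_{\mathcal J(\tau)})\qquad(0<\tau<\bar\tau). \tag{4}$$
If $\delta_2=0$, every row is matched, so $p$ and $q$ are always finite. The construction needs one sort, one augmenting-path search per column, and one graph traversal. Apart from $\sigma$, it uses only the sparsity pattern of $A$.

**Lemma 3** *The vectors $p$ and $q$ satisfy*

- *(a) $p_i\le q_j$ whenever $a_{ij}\ne0$, with equality if $(i,j)\in\mathcal M$;*
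- *(b) $g_j\le q_j$, with equality if column $j$ is unmatched;*
- *(c) $p_i\le\bar\tau$, with equality if row $i$ is unmatched.*

**Proof.** Statements (b) and (c) follow from $c_i\le p_i\le\bar\tau$, and the equality in (a) holds by definition.

Let $a_{ij}\ne0$. If $(k,j)\in\mathcal M$, there is an arc $k\to i$, and so $q_j=p_k\ge p_i$.

Now let $j$ be unmatched, and suppose $g_j<p_i$. Choose a path of distinct rows $i=i_0\to\dots\to i_s=k$ with $c_k=p_i$, and let $j_t$ be the partner of $i_t$ for $t<s$. Remove from $\mathcal M$ the pairs that involve these rows, and insert $(i_0,j)$ and $(i_{t+1},j_t)$ for $t<s$. The new matching gains column $j$. It loses at most the partner of $k$, whose weight is $c_k>g_j$. This contradicts (4) at $\tau=g_j<\bar\tau$. □

With $\Sigma:=\operatorname{diag}(Q^{-1/2},\sigma^{-1}P^{1/2})$, the new formulation is

$$
K_{2M}\begin{bmatrix}\Delta\bar x\\\Delta\bar y\end{bmatrix}
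=\Sigma\begin{bmatrix}r_d-X^{-1}r_c\\r_p\end{bmatrix},\qquad
K_{2M}:=\Sigma K_2\Sigma=\begin{bmatrix}-E&B^T\\B&F\end{bmatrix}, \tag{K2M}
$$

where $(\Delta x,\Delta y)=\Sigma(\Delta\bar x,\Delta\bar y)$ and
$$E=Q^{-1/2}GQ^{-1/2},\qquad B=\sigma^{-1}P^{1/2}AQ^{-1/2},\qquad F=P/\bar\tau.$$
The matrix $K_{2M}$ has the sparsity pattern of $K_2$ and is symmetric quasidefinite if $\delta_2>0$. Its inertia is $(m,n,0)$, because $G$ and $\delta_2^2I+AG^{-1}A^T$ are positive definite.

### 4.1 Eigenvalues of $K_{2M}$

The bounds involve a measure of cancellation, a basis of $A$, and the off-diagonal part of $H$.

**Definition 1** *A set $\mathcal J$ of columns is regular if $\operatorname{rank}(A_{\mathcal J})=\operatorname{sprank}(A_{\mathcal J})$. A level $\tau>0$ is regular if $\tau\ge\bar\tau$ or $\mathcal J(\tau)$ is regular. We write $\psi(\tau)$ for the smallest regular level that is at least $\tau$, and set*
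$$\Gamma:=\sup_{\tau>0}\psi(\tau)/\tau.$$

All sufficiently small and all sufficiently large levels are regular, and the irregular levels form finitely many intervals $[\tau',\tau'')$. Hence $\psi$ is well defined and nondecreasing, and $1\le\Gamma<\infty$.

Next, visit all columns by nondecreasing weight and keep each one that is linearly independent of those already kept. The resulting set $\mathcal B$ satisfies
$$|\mathcal B\cap\mathcal J(\tau)|=\operatorname{rank}(A_{\mathcal J(\tau)})\qquad(\tau>0). \tag{5}$$
Let $\beta:=\sigma_{\min}(A_{\mathcal B})/\sigma\le1$. Then $\beta\ge\beta_*>0$, where $\beta_*$ is the minimum of $\sigma_{\min}(A_{\mathcal S})/\sigma$ over the nonempty linearly independent sets $\mathcal S$ of columns. The constant $\beta_*$ does not depend on the iterate.

Finally, let $G_0:=\operatorname{Diag}(G)$, and let $\ell$ and $L$ be the extreme eigenvalues of $G_0^{-1/2}GG_0^{-1/2}$. This matrix has unit diagonal, so $0<\ell\le1\le L\le n$. If $\phi$ is separable, then $\ell=L=1$. More generally, $\ell\ge\ell_0$ whenever
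$$H+\delta_1^2I\succeq\ell_0\operatorname{Diag}(H+\delta_1^2I),\qquad0<\ell_0\le1. \tag{6}$$
If $H+\delta_1^2I\succ0$, then (6) holds with $\ell_0=1/\operatorname{cond}(H+\delta_1^2I)$.

**Theorem 1 (Eigenvalues at any interior point)** *For every $(x,z)>0$, the eigenvalues of $K_{2M}$ lie in the intervals given by (3) with*
$$\omega=\max\left(\frac{\beta^2}{2\Gamma},\ \min\Big(1,\frac{\delta_2^2\min_jg_j}{\sigma^2}\Big)\right).$$
*In particular,*
$$\operatorname{cond}(K_{2M})\le2(L+1)\max(L+1,1/\ell)\,\frac{\Gamma}{\beta^2},$$
*and $\operatorname{cond}(K_{2M})\le6\Gamma/\beta^2$ if $H$ is diagonal.*

**Proof.** Let $E_0:=Q^{-1}G_0$. Lemmas 1 and 3 give $\|B\|\le1$, $0\preceq F\preceq I$ and $\ell E_0\preceq E\preceq LE_0\preceq LI$. By Proposition 1, it suffices to prove (2) for each of the two values in the definition of $\omega$.

The diagonal entries of $E_0$ and $F$ equal one at unmatched indices. For $(i,j)\in\mathcal M$, we have $g_j\le q_j=p_i\le\bar\tau$, so both $g_j/q_j$ and $p_i/\bar\tau$ are at least $g_j/\bar\tau$. This proves (2) for the second value.

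For the first value, we write (2) in the equivalent form
$$G_0+\sigma^{-2}A^TPA\succeq\omega Q,\qquad\delta_2^2I+AQ^{-1}A^T\succeq\omega\sigma^2P^{-1}. \tag{7}$$
The columns in $\mathcal C$ may be dependent. We shall round the weights up to regular levels, which allows us to replace $\mathcal C$ by an independent set.

*Step 1: rounding.* Apply $\psi$ to each entry of $g,p,q$ to obtain $\tilde g,\tilde p,\tilde q$. Since $\psi$ is nondecreasing and fixes $\bar\tau$ when $\bar\tau$ is finite, statements (a)–(c) hold for the rounded vectors and $\mathcal M$.

The columns in $\mathcal C':=\{j\in\mathcal B\mid\tilde g_j<\bar\tau\}$ are independent, so they are the columns of a matching $\mathcal M'$. We claim that (a)–(c) also hold for the rounded vectors and $\mathcal M'$.

Given a matching, charge each row the rounded weight of its partner, or $\bar\tau$ if it has none. For $\mathcal M$ and $\mathcal M'$, all charges are at most $\bar\tau$. For $\tau<\bar\tau$, the set $\{j\mid\tilde g_j\le\tau\}$ is either empty or equal to $\mathcal J(\tau')$, where $\tau'$ is the largest $\tilde g_j$ not exceeding $\tau$. The level $\tau'$ is regular, so by (4) and (5) this set contains equally many elements of $\mathcal C$ and of $\mathcal C'$. The two matchings therefore have the same charges up to order, and hence the same finite total charge.

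For any matching $\mathcal N$ with finite total charge $c(\mathcal N)$,
$$
\begin{aligned}
c(\mathcal N)-\sum_i\tilde p_i+\sum_j(\tilde q_j-\tilde g_j)
={}&\sum_{(i,j)\in\mathcal N}(\tilde q_j-\tilde p_i)\\
&+\sum_{j\text{ unmatched}}(\tilde q_j-\tilde g_j)+\sum_{i\text{ unmatched}}(\bar\tau-\tilde p_i).
\end{aligned}
$$
Every term on the right is nonnegative. All terms vanish for $\mathcal M$, and so all vanish for $\mathcal M'$. This proves the claim.

*Step 2: columns.* Let $\tilde B:=\sigma^{-1}\tilde P^{1/2}A\tilde Q^{-1/2}$. By Lemma 1, $\|\tilde B\|\le1$. Append to $\sigma^{-1}A_{\mathcal C'}$ an orthonormal basis of the orthogonal complement of its range. The result is a square matrix $N$ with $\sigma_{\min}(N)\ge\beta$.

Assign the value $\tilde q_j$ to each original column of $N$ and the value $\bar\tau$ to each appended column. There are as many appended columns as rows unmatched by $\mathcal M'$, and none if $\bar\tau=\infty$. By (a) and (c) for $\mathcal M'$, the assigned values are a permutation of $\tilde p$, and $N$ satisfies the hypothesis of Lemma 1. Consequently,
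$$\|\tilde B_{\mathcal C'}v\|\ge\beta\|v\|\quad\text{for all }v. \tag{8}$$
Let $\tilde G_0:=\operatorname{diag}(\tilde g)$. Because $\tilde g_j=\tilde q_j$ outside $\mathcal C'$, Lemma 2 gives
$$\tilde Q^{-1}\tilde G_0+\tilde B^T\tilde B\succeq\tfrac12\beta^2I.$$

*Step 3: rows.* Let $\mathcal R:=\{i\mid\tilde p_i<\bar\tau\}$. These rows are matched by $\mathcal M'$, and their partners form a set $\mathcal C''\subseteq\mathcal C'$ on which $\tilde q_j<\bar\tau$. By (a), the columns in $\mathcal C''$ vanish outside the rows $\mathcal R$.

By (8), the square submatrix of $\tilde B$ with rows $\mathcal R$ and columns $\mathcal C''$ therefore has all singular values at least $\beta$, and so does its transpose. Hence Lemma 2 applies to $\tilde B^T$ and $\mathcal R$. Because $\tilde p_i=\bar\tau$ outside $\mathcal R$, it gives
$$\tilde P/\bar\tau+\tilde B\tilde B^T\succeq\tfrac12\beta^2I.$$

*Step 4: undoing the rounding.* The conclusions of Steps 2 and 3 read
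$$\tilde G_0+\sigma^{-2}A^T\tilde PA\succeq\tfrac12\beta^2\tilde Q,\qquad\delta_2^2I+A\tilde Q^{-1}A^T\succeq\tfrac12\beta^2\sigma^2\tilde P^{-1}. \tag{9}$$
Since $\tilde g\le\Gamma g$, $\tilde p\le\Gamma p$ and $q\le\tilde q$, they imply (7) with $\omega=\beta^2/(2\Gamma)$. □

The second value of $\omega$ already removes strict complementarity in the regularized setting.

**Corollary 1 (With regularization)** *Suppose $\delta_2>0$ and $\lambda I\preceq H+\delta_1^2I\preceq\Lambda I$ with $\lambda>0$. For every $A$ and all $(x,z)>0$,*
$$\operatorname{cond}(K_{2M})\le(n+1)\max\big(n+1,\Lambda/\lambda\big)\max\big(1,\sigma^2/(\lambda\delta_2^2)\big).$$

**Proof.** In Theorem 1, use $L\le n$, $\ell\ge\lambda/\Lambda$ and $g_j\ge\lambda$. □

A bound that depends on the regularization can also be obtained by scaling $K_2$ by its own diagonal. The purpose of the matching is to remove that dependence. Following Coleman and Pothen (1987), we say that $A$ has the *weak Haar property* if every set of its columns is regular. The property allows dependent columns, as long as the sparsity pattern forces the dependence.

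**Corollary 2 (A uniform bound)** *Suppose $A$ has the weak Haar property and (6) holds with a fixed $\ell_0$. For all $(x,z)>0$ and all $\delta_1,\delta_2\ge0$, with $A$ of full row rank if $\delta_2=0$,*
$$\operatorname{cond}(K_{2M})\le2(n+1)\max(n+1,1/\ell_0)/\beta_*^2.$$
*If $\phi$ is separable, then $\operatorname{cond}(K_{2M})\le6/\beta_*^2$. Among the matrices with any given sparsity pattern, those without the weak Haar property form a set of measure zero.*

**Proof.** Every level is regular, so $\Gamma=1$ in Theorem 1. For the last statement, the minor on the rows and columns of a matching is a nonzero polynomial in the entries allowed by the pattern. There are finitely many such minors, and $A$ has the weak Haar property if none of them vanishes. □

### 4.2 Comparison with other diagonal scalings

At a given iterate, define
$$\kappa_*:=\inf\{\operatorname{cond}(UKV)\mid K\in\{K_2,K_3\},\ U,V\text{ diagonal and nonsingular}\}.$$
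The scalings may be unsymmetric and may depend on all the data. In particular, $\kappa_*$ is at most the condition number of each of $K_2$, $K_{2.5}$, $K_3$ and $K_{3.5}$. The next proof compares a determinant with one of its terms, as in the combinatorial relaxation of Murota (1995).

**Theorem 2 (Comparison with the best scaling)** *There is a constant $\gamma$, depending only on $A$ and $\sigma$, such that for every $H\succeq0$, $(x,z)>0$ and $\delta_1,\delta_2\ge0$,*
$$\operatorname{cond}(K_{2M})\le\gamma\,\kappa_*^{2n+m}\qquad\text{and}\qquad\Gamma\le\gamma\,\kappa_*^{2n+m}.$$

**Proof.** A *transversal* of a square matrix $K$ of order $k$ is a choice of one entry in each row and column. If its product is nonzero, the ratio of $|\det K|$ to the absolute value of that product is invariant under diagonal scaling. The ratio is at least $\operatorname{cond}(K)^{-k}$, since $|\det K|\ge\sigma_{\min}(K)^k$ and no entry exceeds $\|K\|$ in magnitude.

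In $K_2$, choose both copies of $a_{ij}$ for each $(i,j)\in\mathcal M$, and the diagonal entry at each unmatched index. With $0^0:=1$, the absolute product is
$$w:=\delta_2^{2(m-|\mathcal C|)}\prod_{(i,j)\in\mathcal M}a_{ij}^2\prod_{j\notin\mathcal C}g_j>0.$$
Let $\theta:=|\det K_2|/w$.

In $K_3$, choose the same entries of $A$, $A^T$ and $\delta_2^2I$, together with $x_j$ for $j\in\mathcal C$. For $j\notin\mathcal C$, choose whichever of the pairs $\{-(H_{jj}+\delta_1^2),x_j\}$ and $\{1,z_j\}$ has the larger absolute product. That product is at least $x_jg_j/2$, so the absolute product of the transversal is at least $2^{-n}w\det X$. Also $|\det K_3|=|\det K_2|\det X$. Applying the first paragraph to all scalings of $K_2$ and $K_3$ gives
$$\theta\ge2^{-n}\kappa_*^{-(2n+m)}. \tag{10}$$

Let $\alpha:=\min\{|a_{ij}|/\sigma\mid a_{ij}\ne0\}\le1$. By Lemma 3, the chosen transversal of $K_2$ becomes one of $K_{2M}$ whose entries are $a_{ij}/\sigma$ and $\pm1$. Hence $|\det K_{2M}|\ge\alpha^{2m}\theta$, and
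$$\operatorname{cond}(K_{2M})\le\frac{\|K_{2M}\|^{n+m}}{|\det K_{2M}|}\le\frac{(n+1)^{n+m}}{\alpha^{2m}\theta}.$$
With (10), this proves the first inequality.

For the second, define
$$v(\mathcal S):=\sigma^{2|\mathcal S|}\delta_2^{2(m-|\mathcal S|)}\prod_{j\notin\mathcal S}g_j\qquad(|\mathcal S|\le m),$$
so that $w\ge\alpha^{2m}v(\mathcal C)$. If $\delta_2>0$, then $G\preceq nG_0$ and expansion in principal minors give
$$
|\det K_2|=\delta_2^{2m}\det(G+\delta_2^{-2}A^TA)\le\delta_2^{2m}\det(nG_0+\delta_2^{-2}A^TA)\le n^n\sum_{\mathcal S}v(\mathcal S).
$$
The sum is over the linearly independent sets, including $\emptyset$, and we used $\det(A_{\mathcal S}^TA_{\mathcal S})\le\sigma^{2|\mathcal S|}$. By continuity, the final bound also holds for $\delta_2=0$.

For each such $\mathcal S$ with $v(\mathcal S)>0$,
$$
\log\frac{v(\mathcal C)}{v(\mathcal S)}\ge\int_0^{\bar\tau}\big(|\mathcal C\cap\mathcal J(\tau)|-|\mathcal S\cap\mathcal J(\tau)|\big)\frac{d\tau}{\tau}. \tag{11}
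$$
Indeed, if $\delta_2>0$, then $v(\mathcal S)$ is a constant multiple of $\prod_{j\in\mathcal S}(\bar\tau/g_j)$. The logarithm of this product is at most $\int_0^{\bar\tau}|\mathcal S\cap\mathcal J(\tau)|\,d\tau/\tau$, with equality for $\mathcal C$. If $\delta_2=0$, then $|\mathcal S|=|\mathcal C|=m$, and both sides of (11) equal $\sum_{\mathcal S}\log g_j-\sum_{\mathcal C}\log g_j$.

By (4), the difference of cardinalities in (11) is at least $\operatorname{sprank}(A_{\mathcal J(\tau)})-\operatorname{rank}(A_{\mathcal J(\tau)})$. It is therefore nonnegative, and at least one on every interval $[\tau',\psi(\tau'))$. Thus $v(\mathcal S)\le v(\mathcal C)/\Gamma$. There are at most $2^n$ sets $\mathcal S$, so $\theta\le(2n)^n\alpha^{-2m}/\Gamma$. Combining this with (10) completes the proof. □

Thus $K_{2M}$ has bounded condition number in every situation in which $K_{2.5}$, $K_3$ or $K_{3.5}$ does. The hypothesis on $A$ in Corollary 2 is also necessary.

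**Corollary 3 (Necessity)** *Suppose $A$ has full row rank but lacks the weak Haar property. For any fixed $H\succeq0$ and $\delta_1=\delta_2=0$, the quantity $\kappa_*$ is unbounded over $(x,z)>0$.*

**Proof.** Let $\mathcal J$ be irregular. Take $z_j/x_j=1$ on $\mathcal J$ and $z_j/x_j=t$ elsewhere. All levels in $[\max_{j\in\mathcal J}g_j,\,t)$ are irregular, so $\Gamma\to\infty$ as $t\to\infty$. Apply Theorem 2. □

If we allow numerical rank computations, so that $\psi$ is available, the dependence on $\Gamma$ can be reduced to the best possible power.

**Proposition 2 (A variant that uses ranks)** *Replace $p$ and $q$ in (K2M) by*
$$\hat p_i:=\psi(p_i)/\sqrt\Gamma,\qquad\hat q_j:=\max\big(g_j,\psi(q_j)/\sqrt\Gamma\big).$$
*Then (3) holds with $\omega=\beta^2/(4\sqrt\Gamma)$. Moreover, there is a fixed $A$ for which, with $H=0$, $\Gamma$ takes arbitrarily large values and every diagonal scaling of $K_2$ has condition number at least $\sqrt{1+\Gamma}$.*

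**Proof.** The inequalities in (a)–(c) remain valid, so it suffices to check (7) for $\hat p$ and $\hat q$. Its second part follows from (9) and $\hat q\le\tilde q$. For the first part, let $T:=G_0+\sigma^{-2}A^T\hat PA$. By (9),
$$T\succeq\frac{\beta^2}{2\Gamma}\tilde Q=2\omega\,\tilde Q/\sqrt\Gamma.$$
Also $T\succeq G_0\succeq2\omega G_0$. Averaging the two inequalities gives $T\succeq\omega\hat Q$.

For the lower bound, take $A=\frac12ee^T\in\mathbb R^{2\times2}$, $\sigma=1$, $\delta_1=0$, $\delta_2>0$ and $G=tI$ with $t<\bar\tau$. Then $\Gamma=1/(t\delta_2^2)$. In the basis $(1,\pm1)/\sqrt2$ for both blocks, $K_2$ is the direct sum of
$$K_a=\begin{bmatrix}-t&1\\1&\delta_2^2\end{bmatrix},\qquad K_b=\begin{bmatrix}-t&0\\0&\delta_2^2\end{bmatrix}.$$
The matrix $S:=\operatorname{diag}(1,-1,1,-1)$ exchanges the two summands. Hence $SK_2SK_2^{-1}$ has among its eigenvalues those of $K_aK_b^{-1}$, namely $1\pm\mathrm i\sqrt\Gamma$. For $K'=UK_2V$, the matrix $SK'S(K')^{-1}$ is similar to $SK_2SK_2^{-1}$ and has norm at most $\operatorname{cond}(K')$. □

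### 4.3 Limiting behavior

Let $\phi$ be quadratic. We consider iterates for which a partition $\mathcal A\cup\mathcal D\cup\mathcal I$ of the variables satisfies, as $\mu\searrow0$,
$$
\frac{z_j}{x_j}=\Theta(1/\mu)\ \ (j\in\mathcal A),\qquad
\frac{z_j}{x_j}=\Theta(1)\ \ (j\in\mathcal D),\qquad
\frac{z_j}{x_j}=\Theta(\mu)\ \ (j\in\mathcal I). \tag{12}
$$
These are the usual estimates near the central path (Monteiro and Tsuchiya, 1996), and we take them as a hypothesis. The set $\mathcal D$ contains the indices at which strict complementarity fails.

**Theorem 3 (Conditioning in the limit)** *Suppose $A$ has full row rank, $H$ is constant with $H\succeq\ell_0\operatorname{Diag}(H)$ for some $\ell_0\in(0,1]$, and (12) holds. Let*
$$\mathcal J_1:=\{j\in\mathcal I\mid H_{jj}=0\},\qquad\mathcal J_2:=\mathcal I\cup\mathcal D.$$

1. *If $\mathcal J_1$ and $\mathcal J_2$ are regular, then $\operatorname{cond}(K_{2M})=O(1)$ as $\mu\searrow0$, uniformly in $\delta_1,\delta_2\ge0$. Every limit point of $K_{2M}$ has inertia $(m,n,0)$.*
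2. *If one of them is irregular and $\delta_1^2+\delta_2^2=O(\mu)$, then $\kappa_*\ge\gamma'\mu^{-1/(2n+m)}$ for some $\gamma'>0$ and all small $\mu$.*

**Proof.** The numbers $H_{jj}+z_j/x_j$ are $\Theta(\mu)$ on $\mathcal J_1$, $\Theta(1)$ on $\mathcal J_2\setminus\mathcal J_1$, and $\Theta(1/\mu)$ on $\mathcal A$. For small $\mu$, these groups occur in that order, and ratios within a group are at most a constant $a\ge1$. Adding $\delta_1^2$ preserves both facts.

In the first case, $\mathcal J_1$, $\mathcal J_2$, the empty set and the full set are regular. Every irregular level thus lies between the smallest and largest weights of one group, and the largest weight of each group is a regular level. Hence $\Gamma\le a$. Since $\beta\ge\beta_*$, $\ell\ge\ell_0$ and $L\le n$, Theorem 1 confines the eigenvalues to two fixed intervals that exclude zero.

In the second case, the weights have the three orders listed above. After enlarging $a$, we have $\bar\tau\ge1/(a\mu)$, $\mathcal J(\tau)=\mathcal J_1$ on $[a\mu,1/a)$, and $\mathcal J(\tau)=\mathcal J_2$ on $[a,1/(a\mu))$. Therefore $\Gamma\ge1/(a^2\mu)$, and Theorem 2 applies. □

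For linear optimization with $\mathcal D=\emptyset$, the criterion is
$$\operatorname{rank}(A_{\mathcal I})=\operatorname{sprank}(A_{\mathcal I}).$$
It holds if $A_{\mathcal I}$ has full row rank, which is the linear independence constraint qualification. It also holds if $A_{\mathcal I}$ has full column rank, and it may hold when neither is true. By Section 2, the unregularized $K_{2.5}$ needs both.

## 5 An example

Let $\delta_1=\delta_2=0$, $\phi(x)=x_3+x_4+\frac12x_5^2$, and
$$A=\begin{bmatrix}1&1&1&0&1\\0&0&1&-1&0\end{bmatrix},\qquad b=\begin{bmatrix}2\\0\end{bmatrix}.$$
The primal solutions are the $x\ge0$ with $x_1+x_2=2$ and $x_3=x_4=x_5=0$. The multipliers satisfy $y_1=0$, $|y_2|\le1$ and $z_5=0$. Thus neither solution is unique, and no solution is strictly complementary.

The points
$$x=(1,1,\mu,\mu,\sqrt\mu),\qquad y=0,\qquad z=(\mu,\mu,1,1,\sqrt\mu)$$
satisfy $Xz=\mu e$ and converge to a solution. Their weights are $g=(\mu,\mu,1/\mu,1/\mu,2)$. For $\mu<\frac12$, we obtain $\mathcal M=\{(1,1),(2,3)\}$, $p=(\mu,1/\mu)$ and $q=g$. Take $\sigma^2=\frac92\ge\|A\|^2=3+\sqrt2$. Then
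$$E=I,\qquad F=0,\qquad B=\frac{\sqrt2}{3}\begin{bmatrix}1&1&\mu&0&\sqrt{\mu/2}\\0&0&1&-1&0\end{bmatrix}.$$
In the limit, $BB^T=\frac49I$, and the distinct eigenvalues of $K_{2M}$ are $-\frac43$, $-1$ and $\frac13$. Hence $\operatorname{cond}(K_{2M})\to4$.

The two constraints must be scaled differently. The leading block of $K_2^{-1}$ is negative semidefinite, and it has the eigenvalue $-1/\mu$ with eigenvector $(1,-1,0,0,0)$. Its first diagonal entry therefore has magnitude at least $1/(2\mu)$. The last diagonal entry of $K_2^{-1}$ is at least $1/(AG^{-1}A^T)_{22}=1/(2\mu)$.

Now let $K'=DK_2D$, with $D=\operatorname{diag}(s_1,\dots,s_5,t,t)\succ0$. The entry $a_{11}$ gives $\|K'\|\ge s_1t$. The geometric mean of the two diagonal entries above gives $\|(K')^{-1}\|\ge1/(2\mu s_1t)$. Every such scaling, including $K_{2.5}$, thus has condition number at least $1/(2\mu)$.

## 6 Discussion

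The formulation (K2M) keeps the size, sparsity and symmetry of $K_{2.5}$, and is quasidefinite when $\delta_2>0$. Its condition number is bounded whenever a diagonal scaling can achieve this. Under (6), that happens exactly when $\Gamma$ is bounded. The obstacle to good conditioning is then numerical cancellation in $A$, and degeneracy matters only when it exposes such cancellation.

The results have limits. The constant $\beta_*$ can be very small, although Theorem 1 involves only the basis associated with the current iterate. Structured matrices such as network matrices often lack the weak Haar property. For them, with $\delta_1=\delta_2=\delta$ and separable $\phi$, Theorem 1 may give only $O(\delta^{-4})$, whereas the bound for $K_{2.5}$ under strict complementarity is $O(\delta^{-2})$. Since $\Gamma\le\max(1,\sigma^2/\delta^4)$, Proposition 2 restores $O(\delta^{-2})$ without strict complementarity, at the price of rank computations. We do not claim that the exponent $2n+m$ in Theorem 2 is sharp, and we report no computational experiments.

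A natural next step is to test (K2M) with a Krylov method, updating the matching from one iteration to the next.

## References

J. Arrizabalaga and Z. Manchester. Implicit primal-dual interior-point methods for quadratic programming. arXiv:2604.00364, 2026.

T. F. Coleman and A. Pothen. The null space problem II. Algorithms. SIAM J. Algebraic Discrete Methods, 8(4):544–563, 1987.

I. S. Duff and J. Koster. On algorithms for permuting large entries to the diagonal of a sparse matrix. SIAM J. Matrix Anal. Appl., 22(4):973–996, 2001.

I. S. Duff and S. Pralet. Strategies for scaling and pivoting for sparse symmetric indefinite problems. SIAM J. Matrix Anal. Appl., 27(2):313–340, 2005.

J. Edmonds and D. R. Fulkerson. Transversals and matroid partition. J. Res. Nat. Bur. Standards, 69B:147–153, 1965.

A. Ghannad, D. Orban, and M. A. Saunders. A symmetric formulation of the linear system arising in interior methods for convex optimization with bounded condition number. Cahier du GERAD G–2020–37, 2020. Journal version in Optim. Methods Softw., 37(4):1344–1369.

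C. Greif, E. Moulding, and D. Orban. Bounds on eigenvalues of matrices arising from interior-point methods. SIAM J. Optim., 24(1):49–83, 2014.

J. Hook. Max-plus singular values. Linear Algebra Appl., 486:419–442, 2015.

Z. Lu, R. D. C. Monteiro, and J. W. O'Neal. An iterative solver-based infeasible primal-dual path-following algorithm for convex quadratic programming. SIAM J. Optim., 17(1):287–310, 2006.

R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya. Uniform boundedness of a preconditioned normal matrix used in interior-point methods. SIAM J. Optim., 15(1):96–100, 2004.

R. D. C. Monteiro and T. Tsuchiya. Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem. Math. Oper. Res., 21(4):793–814, 1996.

B. Morini, V. Simoncini, and M. Tani. Spectral estimates for unreduced symmetric KKT systems arising from interior point methods. Numer. Linear Algebra Appl., 23(5):776–800, 2016.

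K. Murota. Computing the degree of determinants via combinatorial relaxation. SIAM J. Comput., 24(4):765–796, 1995.

M. Olschowka and A. Neumaier. A new pivoting strategy for Gaussian elimination. Linear Algebra Appl., 240:131–151, 1996.

T. Rusten and R. Winther. A preconditioned iterative method for saddlepoint problems. SIAM J. Matrix Anal. Appl., 13(3):887–904, 1992.

O. Schenk, A. Wächter, and M. Hagemann. Matching-based preprocessing algorithms to the solution of saddle-point problems in large-scale nonconvex interior-point optimization. Comput. Optim. Appl., 36(2–3):321–341, 2007.
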